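# A Fourth-Root Law for Gradient Evaluations in Preconditioned Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint preconditioners for interior point methods keep the constraint Jacobian and replace the Hessians by simpler matrices. Their spectral analysis bounds the work for one Newton system. We study the work for the whole optimization problem. The objective and the $m$ nonlinear constraints of a convex program over a known compact convex set each have their own preconditioner, accurate to a factor $\kappa_i$. We count evaluations of the functions and their gradients. Auxiliary problems built from the preconditioners are solved exactly and are not counted.

We give an accelerated barrier method that reaches relative accuracy $\epsilon$ in $O(\Gamma\log(1/\epsilon))$ evaluations, where $\Gamma=(\sum_i\kappa_i^2)^{1/4}$. With $\kappa=\max_i\kappa_i$, this replaces the factor $\sqrt{m\kappa}$ of path following with conjugate gradients by at most $(m+1)^{1/4}\sqrt\kappa$. Conversely, if $\kappa$ is large and every constraint has $\kappa_i\ge m$, then every deterministic method needs $\Omega(\Gamma/\log^2\kappa)$ evaluations to reach accuracy $\kappa^{-2}$ on problems of dimension polynomial in $\kappa$. We prove weaker lower bounds, with $m^{1/6}$ in place of $m^{1/4}$, for randomized methods and for deterministic methods on quadratic constraints.

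**Keywords:** interior point methods, preconditioners, accelerated methods, oracle complexity

## 1. Introduction

An interior point method for minimizing a convex function $g_0$ under convex constraints $g_i(x)\le0$, $i=1,\dots,m$, solves a sequence of linear systems with the first of the two matrices

$$
H=\begin{bmatrix}-Q(x,y)&A^T\\ A&ZY^{-1}\end{bmatrix},\qquad
P=\begin{bmatrix}-D(y)&A^T\\ A&ZY^{-1}\end{bmatrix}. \tag{1}
$$

Here $A$ is the constraint Jacobian, $Y$ and $Z$ are the diagonal matrices of multipliers and slacks, and $Q(x,y)=\sum_{i=0}^m y_i\nabla^2g_i(x)$ with $y_0=1$. The constraint preconditioner $P$ uses $D(y)=\sum_i y_iD_i$, where $D_i$ is a simple approximation of $\nabla^2g_i$.

Following [10, 11], Bergamaschi, Gondzio and Zilli [4] analyzed $P$ for the diagonal approximation. They showed that the eigenvalues of $P^{-1}H$ are controlled by the quality of the Hessian approximation alone, whatever the barrier terms are. They also observed, on quadratic programs, that solving the systems accurately is wasteful and that a few preconditioned iterations per system can suffice. Their analysis covers nonlinear constraints [4, Section 4.2], but it treats one system at a time.

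This raises the question of how many products with the Hessians, or more generally gradient evaluations, the whole problem requires. Suppose that each $D_i$ is accurate to a factor $\kappa$. With only linear constraints the answer is of order $\sqrt\kappa\log(1/\epsilon)$, as for a single linear system [14]. With nonlinear constraints, the right preconditioner $D(y)$ depends on multipliers that are not known in advance.

We determine the price of not knowing them. Let $D_i$ be accurate to a factor $\kappa_i$, and put

$$
\Gamma=\Big(\sum_{i=0}^m\kappa_i^2\Big)^{1/4},\qquad \kappa=\max_i\kappa_i .
$$

Thus $\Gamma$ is the $\ell_4$ norm of the individual conjugate gradient counts $\sqrt{\kappa_i}$. We prove the following results.

- If auxiliary problems built from the $D_i$ are solved exactly, then $O(\Gamma\log(1/\epsilon))$ evaluations suffice (Theorem 3.3). No self-concordance, constraint qualification or bound on the multipliers is assumed.
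- If $\kappa$ is large and $\kappa_1,\dots,\kappa_m\ge m$, then every deterministic method needs $\Omega(\Gamma/\log^2\kappa)$ evaluations for accuracy $\kappa^{-2}$ (Theorem 4.1). The examples have a linear objective, diagonal $D_i$, and polynomially many variables and linear constraints.

For equal $\kappa_i$ and $m\le\kappa$, the deterministic complexity is therefore $m^{1/4}\sqrt\kappa$ up to logarithmic factors.

Section 2 defines the problem class and reviews the known bounds. Section 3 presents the method and its analysis. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. Preconditioners in nonlinear programming

### 2.1. The problem class

Consider a feasible problem

$$
\min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\quad x\in X, \tag{2}
$$

with optimal value $f^*$. The set $X\subset\mathbb R^n$ is known, compact and convex. It carries all the linear constraints, which are not counted in $m$.

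The functions are differentiable. We are given matrices $D_i\succeq0$ and numbers $\kappa_i\ge1$ such that, with $\|u\|_i^2=u^TD_iu$,

$$
\tfrac12\|u-z\|_i^2\le g_i(u)-g_i(z)-\nabla g_i(z)^T(u-z)\le\tfrac{\kappa_i}2\|u-z\|_i^2 \tag{3}
$$

for all $u,z\in\mathbb R^n$ and $i=0,\dots,m$. For twice differentiable functions this means $D_i\preceq\nabla^2g_i\preceq\kappa_iD_i$. The $D_i$ may be singular and need not be related to each other. A linear objective has $D_0=0$ and $\kappa_0=1$.

An *evaluation* returns the values and gradients of all the $g_i$ at one point of $\mathbb R^n$. For quadratic functions it amounts to one product with each Hessian. An *$\epsilon$-solution* is a point $x\in X$ with $g_0(x)\le f^*+\epsilon$ and $g_i(x)\le\epsilon$ for $i\ge1$.

Fix $x_0\in X$. Let $B$ bound the absolute values on $X$ of $g_0$ and of the linearizations of all the $g_i$ at $x_0$. By (3), such a bound can be computed from the evaluation at $x_0$.

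### 2.2. Known bounds

Under (3) we have $D(y)\preceq Q(x,y)\preceq\kappa D(y)$, and the argument of [4, Theorem 4.6] places the eigenvalues of $P^{-1}H$ in $[1,\kappa]$. For quadratic $g_i$ and no other inequalities, path following takes $O(\sqrt m\log(1/\epsilon))$ Newton steps [15]. With preconditioned conjugate gradients this gives $\sqrt{m\kappa}$ evaluations, up to logarithms. Analyses of inexact directions, such as [8], also treat each system separately.

Methods that minimize quadratic upper models, such as the moving balls method [2], avoid the dependence on $m$ but are not accelerated. Doikov and Nesterov [5] obtain a linear rate governed by the worst individual condition number. In our setting this approach gives $O(\kappa\log(1/\epsilon))$ evaluations.

Accelerated methods for function constraints are given by Nesterov [14, Section 2.3], Zhang and Lan [19], and Zoll and Grimmer [20]. They measure all functions in one norm, in which the condition number is not bounded in terms of the $\kappa_i$. Xu [18] searches for the multipliers by cutting planes, at a cost that grows at least linearly in $m$. Acceleration is known to be impossible in another setting with a varying metric, that of relative smoothness [6]. We know of no published bound for the class (2)–(3), independent of $n$, that improves on $\min\{\kappa,\sqrt{m\kappa}\}$.

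## 3. An accelerated barrier method

The following heuristic motivates the method and is not used in the proofs. A momentum method with convergence rate $\theta$ can tolerate a relative growth of about $1/(\kappa\theta)$ per step in its metric $D(y)$. A barrier method with the same rate changes each multiplier by a relative amount of at most about $\theta\sqrt m$. The two quantities agree when $1/\theta=m^{1/4}\sqrt\kappa$.

We average quadratic lower models, as in [7, 14], and take convex combinations of iterates, as in [3]. A barrier term damps the multipliers, in the spirit of Hessian-driven damping [1], and a ratio test limits their growth. The main new fact is that a step shortened by the ratio test reduces the gap as much as a full step.

### 3.1. The iteration

Let $0<\epsilon\le B$ and $M=3B/\epsilon$. Write $g=(g_0,\dots,g_m)$ and define

$$
\mathcal Y=\Big\{y\in\mathbb R_+^{m+1}:y_0=1,\ \sum_{i\ge1}y_i\le M\Big\},\qquad
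\Phi(t)=\max_{y\in\mathcal Y}y^Tt=t_0+M\max\{0,t_1,\dots,t_m\}.
$$

The function $\Phi$ is monotone and sublinear. We minimize $F(x)=\Phi(g(x))$ over $X$.

Choose $\theta\in(0,1/4]$ such that

$$
\sum_{i\in\mathcal H}\kappa_i^2\le(4\theta)^{-4},\qquad\text{where }\mathcal H=\{i:\kappa_i\theta>1\}. \tag{4}
$$

The value $\theta=1/(4\Gamma)$ is always admissible. Put $\pi_i=(4\theta)^4\kappa_i^2$ for $i\in\mathcal H$ and $\pi_i=0$ otherwise, so that $\sum_i\pi_i\le1$.

The method maintains:

- a point $x\in X$ and a barrier parameter $\mu>0$;
- multipliers $y\in\mathcal Y$, with $y_i>0$ for $i\in\mathcal H$;
- a quadratic function $\psi\le y^Tg$ with Hessian $D(y)$, and a minimizer $w$ of $\psi$ over $X$.

Define the slacks $\sigma_i=\mu\pi_i/y_i$ for $i\in\mathcal H$ and $\sigma_i=0$ otherwise. The gap is

$$
G=\Phi(g(x)+\sigma)-\psi(w)\ \ge\ F(x)-\min_XF\ \ge\ 0. \tag{5}
$$

**Initialization.** Set $x=x_0$, $\mu=2(1+M)B$ and $y_0=1$. For $i\ge1$, set $y_i=M\pi_i/(\pi_1+\dots+\pi_m)$ if $i\in\mathcal H$, and $y_i=0$ otherwise. Let

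$$
\psi(u)=\sum_iy_i\big[g_i(x_0)+\nabla g_i(x_0)^T(u-x_0)+\tfrac12\|u-x_0\|_i^2\big].
$$

Then $\Phi(\sigma)\le\mu$, $F(x_0)\le\mu/2$ and $\psi(w)\ge-\mu/2$. Hence $G\le2\mu$.

**Step 1 (evaluation).** Let $z_i=(1-\theta)x+\theta w$ for $i\in\mathcal H$, and $z_i=x$ otherwise. At most two evaluations give the linearization $\ell_i$ of each $g_i$ at $z_i$. Put

$$
\underline g_i(u)=\ell_i(u)+\tfrac12\|u-z_i\|_i^2,\qquad
h_i(u)=\begin{cases}\ell_i(u)+\frac{\kappa_i\theta}2\|u-w\|_i^2,&i\in\mathcal H,\\[2pt] \underline g_i(u),&i\notin\mathcal H.\end{cases}
$$

**Step 2 (auxiliary problem).** Find a saddle point $(u,v)$ of

$$
\min_{u\in X}\max_{v\in\mathcal Y}\ v^Th(u)+R(v), \tag{6}
$$

where

$$
R(v)=\frac\mu\theta\sum_{i\in\mathcal H}\pi_i\Big[\frac{(1-\theta/4)^2}{\theta}\ln\big((1-\theta)y_i+\theta v_i\big)-(1-\theta)\frac{v_i}{y_i}\Big].
$$

**Step 3 (ratio test).** Let $\alpha$ be the largest number in $(0,\theta]$ such that

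$$
4\alpha\theta\kappa_iv_i\le y_i\qquad(i\in\mathcal H). \tag{7}
$$

**Step 4 (update).** Set

$$
\begin{aligned}
x^+&=(1-\alpha)x+\alpha u,& y^+&=(1-\alpha)y+\alpha v,\\
\psi^+&=(1-\alpha)\psi+\alpha\,v^T\underline g,& \mu^+&=(1-\alpha/4)^2\mu,
\end{aligned}
$$

and let $w^+$ minimize $\psi^+$ over $X$.

The saddle point exists because the function in (6) is continuous and convex–concave on compact convex sets. The update preserves the listed properties of the state, since $\underline g\le g$ by (3).

Problem (6) involves only the matrices $D_i$. If these are diagonal, its Hessian blocks in $u$ and in $v$ are both diagonal. Its Newton systems then have the structure of $P$ in (1), apart from the rows describing $X$ and $\mathcal Y$.

### 3.2. Convergence analysis

Let $s=\nabla R(v)$. Thus $s_i=0$ for $i\notin\mathcal H$, and

$$
s_i=\frac{\mu\pi_i}\theta\Big[\frac{(1-\theta/4)^2}{(1-\theta)y_i+\theta v_i}-\frac{1-\theta}{y_i}\Big]\qquad(i\in\mathcal H). \tag{8}
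$$

**Lemma 3.1.** *Every iteration satisfies $G^+\le(1-\alpha)G+\alpha\,v^Ts$.*

**Proof:** We first show that, componentwise,

$$
g(x^+)+\sigma^+\le(1-\alpha)(g(x)+\sigma)+\alpha(h(u)+s). \tag{9}
$$

Regard both sides as functions of $\alpha\in[0,\theta]$. The right side is affine. The left side is convex, because for $i\in\mathcal H$ the slack $\sigma_i^+$ is the square of an affine function divided by a positive affine function. The two sides agree at $\alpha=0$, so it suffices to check $\alpha=\theta$.

For $\alpha=\theta$, formula (8) gives $\sigma^+=(1-\theta)\sigma+\theta s$. The difference $x^+-z_i$ equals $\theta(u-w)$ for $i\in\mathcal H$. For the other indices it equals $\theta(u-x)$, and there $\kappa_i\theta\le1$. In both cases (3) gives

$$
g_i(x^+)\le\ell_i(x^+)+\tfrac{\kappa_i}2\|x^+-z_i\|_i^2\le(1-\theta)\ell_i(x)+\theta h_i(u).
$$

Since $\ell_i(x)\le g_i(x)$, this proves (9).

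The optimality of $v$ in (6) implies $\Phi(h(u)+s)=v^T(h(u)+s)$. Applying $\Phi$ to (9), we obtain

$$
\Phi(g(x^+)+\sigma^+)\le(1-\alpha)\Phi(g(x)+\sigma)+\alpha\,v^Th(u)+\alpha\,v^Ts. \tag{10}
$$

Now let $u'\in X$. The optimality of $w$ and of $u$ gives

$$
\psi(u')\ge\psi(w)+\tfrac12\sum_iy_i\|u'-w\|_i^2,\qquad
v^T\underline g(u')\ge v^Th(u)-\tfrac\theta2\sum_{i\in\mathcal H}\kappa_iv_i\|u'-w\|_i^2 .
$$

By (7), $\alpha\theta\kappa_iv_i\le(1-\alpha)y_i$ for $i\in\mathcal H$. Therefore $\psi^+(u')\ge(1-\alpha)\psi(w)+\alpha\,v^Th(u)$. Take $u'=w^+$ and subtract this from (10). □

**Lemma 3.2.** *We always have $v^Ts\le\mu$. If $\alpha<\theta$, then $\alpha\,v^Ts\le\alpha\mu-3\theta\mu$.*

**Proof:** For $i\in\mathcal H$ put $\beta_i=v_i/y_i$. By (8), $v_is_i=\mu\pi_i\varphi(\beta_i)$, where

$$
\varphi(\beta)=\frac{\beta\,[(1-\theta/4)^2-(1-\theta)^2-\theta(1-\theta)\beta]}{\theta(1-\theta+\theta\beta)}
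\le\frac{3\beta(2-\beta)}{4(1-\theta+\theta\beta)}\le1 .
$$

Here we used $(1-\theta/4)^2-(1-\theta)^2\le3\theta/2$ and $1-\theta\ge3/4$. The first claim follows from $\sum_i\pi_i\le1$.

If $\alpha<\theta$, then (7) is an equality for some $j\in\mathcal H$. Put

$$
W=\frac1{4\kappa_j\theta^2}=\frac4{\sqrt{\pi_j}} .
$$

Then $\alpha\beta_j=\theta W$, so $\beta_j>W\ge4$. Also $\theta W\le1$, because $j\in\mathcal H$. Using $2-\beta_j\le-\beta_j/2$, we get

$$
\varphi(\beta_j)\le-\frac38\,\beta_j\,\frac{\beta_j}{1+\theta\beta_j}
\le-\frac38\,\beta_j\,\frac W{1+\theta W}\le-\frac3{16}\beta_jW .
$$

Hence $\alpha v_js_j\le-\frac3{16}\theta\mu\pi_jW^2=-3\theta\mu$. The other indices contribute at most $\alpha\mu$. □

**Theorem 3.3.** *Let problem (2) be feasible and satisfy (3). Let $0<\epsilon\le B$, and let $\theta\in(0,1/4]$ satisfy (4). Then $x$ is an $\epsilon$-solution after $\lceil10\,\theta^{-1}\ln(7B/\epsilon)\rceil$ iterations. In particular,*

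$$
1+2\,\big\lceil40\,\Gamma\ln(7B/\epsilon)\big\rceil
$$

*evaluations suffice.*

**Proof:** The inequality $G\le2\mu$ is preserved, since the two lemmas give

$$
G^+\le2(1-\alpha/2)\mu\le2\mu^+ .
$$

Thus the potential $\Psi=G+4\mu$ satisfies $\Psi\le6\mu$. Since $\alpha\le1/4$, we also have $4\mu^+\le4\mu-\frac95\alpha\mu$.

If $\alpha=\theta$, then

$$
\Psi^+\le(1-\theta)G+4\mu-\tfrac45\theta\mu\le(1-\theta/5)\Psi .
$$

If $\alpha<\theta$, the second part of Lemma 3.2 gives

$$
\Psi^+\le\Psi-3\theta\mu\le(1-\theta/2)\Psi .
$$

Initially $\Psi\le12(1+M)B\le48B^2/\epsilon$. So $\Psi\le\epsilon$ after the stated number of iterations, and (5) gives $F(x)\le f^*+\epsilon$. It follows that $g_0(x)\le f^*+\epsilon$. For $i\ge1$ it follows that $Mg_i(x)\le f^*+\epsilon-g_0(x)\le3B$, that is, $g_i(x)\le\epsilon$. □

The choice $\theta=1/\max\{4,\kappa\}$ makes $\mathcal H$ empty and recovers the unaccelerated bound of Section 2.2. Hence the number of evaluations is $O(\min\{\Gamma,\kappa\}\ln(7B/\epsilon))$. Condition (4) also shows that constraints with $\kappa_i\le1/\theta$ cost nothing, however many there are.

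## 4. Lower bounds

In this section $c$ and $C$ denote positive absolute constants. The *data* of a problem are $X$, the linear objective, the $D_i$ and the $\kappa_i$. A method knows the data and may perform any computation between evaluations.

**Theorem 4.1.** *Let $\kappa_1,\dots,\kappa_m\ge m\ge1$, $\kappa_0=1$ and $\kappa=\max_i\kappa_i\ge C$. There are data, with diagonal $D_i$ and a polytope $X$ in dimension at most $\kappa^C$, with the following property. For every deterministic method there is a problem (2)–(3) with these data on which the method either makes at least*

$$
c\,\Gamma/\ln^2\kappa
$$

*evaluations or fails to return a $\kappa^{-2}$-solution. In this problem $x_0=0$ is strictly feasible for the nonlinear constraints, and one can take $B=2$.*

Theorem 3.3 solves the same problems with $O(\Gamma\ln\kappa)$ evaluations.

The proof uses a resisting oracle [13]. A unit flow must follow a hidden path through a network. The constraints limit the flow that leaves the path, and each step of the path takes many evaluations to discover. Flow that has left the path can create slack in these constraints and so allow more to leave. The main difficulty is to prevent this with few constraints.

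### 4.1. A family of flow problems

We first take all the constraints to have the same large parameter $\kappa$. Let $r\le\kappa^{2/3}$ be a power of two, and set

$$
\delta=\kappa^{-2},\quad b=\lceil10\log_2\kappa\rceil,\quad N=2^b,\quad
L=\Big\lfloor\frac1{100}\sqrt{\frac{\kappa}{rb^3}}\Big\rfloor,\quad T=r(L+1). \tag{11}
$$

For large $\kappa$ we have $L\ge1$, $T\le\kappa$ and $rb\delta\le0.01$.

The network has $r+1$ layers, each a copy of the set of *states* $\mathcal A=\{0,1\}^b$. The variable $\xi_s(a,a')\ge0$ is the flow from state $a$ in layer $s$ to state $a'$ in layer $s+1$. All flow starts from a fixed state $a_1$ in layer 1 and is conserved in layers $2,\dots,r$. Its value is $\lambda\in[0,1]$, and the objective is $g_0=-\lambda$.

Each state $a$ has a set $J(a)$ of $\nu$ *labels* from a set $\mathcal J$, to be specified later. The constraints are indexed by

$$
i=(s,j,d,\gamma)\in I=\{1,\dots,r\}\times\mathcal J\times\{1,\dots,b\}\times\{0,1\}.
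$$

We call $s$ the *stage* of $i$. We shall always have $|I|\le\kappa^2$.

For each $i$ there are variables $q_i\in\mathbb R^{\mathcal A}$ and $t_i\in\mathbb R$. They are tied to the flow by the linear equations

$$
q_i(a)=\begin{cases}\sum_{a':\,\text{digit }d\text{ of }a'\text{ is }\gamma}\ \xi_s(a,a'),&j\in J(a),\\ 0,&j\notin J(a),\end{cases}
\qquad t_i=\sum_aq_i(a).
$$

There is also an auxiliary vector $\zeta_i$, which ranges over a polytope containing $0$. These conditions define $X$. The nonlinear constraints are

$$
g_i(x)=\tfrac12\|q_i\|^2+\tfrac12\|\zeta_i\|^2+\chi_i(q_i,\zeta_i)-t_i-\delta\le0 . \tag{12}
$$

Each $\chi_i$ is convex and nonnegative, vanishes at $0$, and has a $(\kappa-1)$-Lipschitz gradient. Thus (3) holds with $D_i$ equal to the identity on $(q_i,\zeta_i)$ and zero elsewhere.

The $\chi_i$ depend on a hidden path $a_1,\dots,a_{r+1}$. An index $i=(s,j,d,\gamma)$ is *active* if $j\in J(a_s)$. An active index is *open* if digit $d$ of $a_{s+1}$ is $\gamma$, and *closed* otherwise. There are $rb\nu$ indices of each of these two kinds. With $e_a$ denoting a coordinate vector, we require:

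- **(O)** If $i$ is open, then $\chi_i(e_{a_s},\zeta_i)=0$ for some admissible $\zeta_i$ with $\|\zeta_i\|\le1$.
- **(C)** If $i$ is closed, then $q_i(a_s)\le\delta+6L\sqrt{\chi_i(q_i,\zeta_i)/\kappa}$ on $X$.

The unit flow along the hidden path has $q_i=e_{a_s}$ and $t_i=1$ for open $i$, and $q_i=0$ for all other $i$. By (O) it extends to a point $x^*$ satisfying (12). So $f^*=-1$.

**Lemma 4.2.** *Assume (C). Let $x\in X$ satisfy $g_i(x)\le\delta$ for all $i\in I$, $\xi_r(a_r,a_{r+1})\le\delta$, and*

$$
\frac1\nu\sum_{i\ \mathrm{closed}}\big(t_i-q_i(a_s)\big)\le b^2, \tag{13}
$$

*where $s$ is the stage of $i$. Then $\lambda<1/2$.*

**Proof:** Put $\Lambda=\nu^{-1}\sum_{i\text{ closed}}q_i(a_s)$. Every state $a'\ne a_{s+1}$ differs from $a_{s+1}$ in some digit, so $\xi_s(a_s,a')$ is counted by at least $\nu$ closed indices. The total flow on arcs leaving the path is therefore at most $\Lambda$. Flow conservation along the path gives $\lambda\le\Lambda+\delta$.

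By (12), $\chi_i\le t_i+2\delta$. Summing (C) and applying the Cauchy–Schwarz inequality, we get

$$
\Lambda\le rb\delta+6L\sqrt{\frac{rb}\kappa}\,\sqrt{\Lambda+b^2+2rb\delta}\le0.01+0.06\sqrt{\Lambda+2}.
$$

If $\Lambda\ge1/4$, then $\sqrt{\Lambda+2}\le6\Lambda$ and this inequality fails. Hence $\Lambda<1/4$. □

### 4.2. Hiding the path

We now construct functions $\chi_i$ that reveal the path slowly. Chains with a small threshold in each link are a standard device [12, 17].

Let $\mathcal S=\{z\in\mathbb R_+^{\mathcal A}:\sum_az(a)\le1\}$. Write

$$
\zeta_i=L^{-1/2}(z_{i,1},\dots,z_{i,L}),\qquad z_{i,0}=q_i,\qquad z_{i,L+1}=0,
$$

and require $z_{i,l}\in\mathcal S$ in the definition of $X$.

Take a sequence of states $\omega_0=a_1,\omega_1,\dots,\omega_T$, and define the path by $a_{s+1}=\omega_{s(L+1)}$. *Cut number $k$* is the inequality

$$
z(\omega_{k-1})\le z'(\omega_k)+\delta^2
$$

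on a pair of vectors $(z,z')$.

Let $i$ have stage $s$, let $1\le l\le L+1$, and put $k=(s-1)(L+1)+l$. If $i$ is active and $l\le L$, or if $i$ is closed and $l=L+1$, let $K_{i,l}$ be the part of $\mathcal S\times\mathcal S$ that satisfies cut $k$. Otherwise let $K_{i,l}=\mathcal S\times\mathcal S$. Define

$$
\chi_i=\frac{\kappa-1}{4L}\sum_{l=1}^{L+1}\operatorname{dist}^2\big((z_{i,l-1},z_{i,l}),K_{i,l}\big). \tag{14}
$$

The squared distance to a closed convex set is convex and has a 2-Lipschitz gradient. Each $z_{i,l}$ occurs in at most two terms, so $\nabla\chi_i$ is $(\kappa-1)$-Lipschitz in $(q_i,\zeta_i)$. Property (O) holds with $z_{i,l}=e_{\omega_k}$ for $l\le L$. For a closed index, we add the violations of its $L+1$ cuts and obtain

$$
q_i(a_s)-(L+1)\delta^2\le\sqrt2\sum_l\operatorname{dist}\big((z_{i,l-1},z_{i,l}),K_{i,l}\big)\le\sqrt{\frac{8L(L+1)\chi_i}{\kappa-1}} .
$$

This implies (C).

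A point of $\mathbb R^n$ *probes* a state $a$ if the projection onto $\mathcal S$ of some $z_{i,l}$ has its coordinate $a$ larger than $\delta^2$. One point probes at most $|I|(L+1)\delta^{-2}\le\kappa^7$ states. The *$\tau$-truncated* functions are obtained by omitting all cuts with numbers above $\tau$. They depend only on $\omega_0,\dots,\omega_\tau$.

**Lemma 4.3.** *If a point probes none of $\omega_\tau,\dots,\omega_T$, then the functions (14) have the same values and gradients at that point as the $\tau$-truncated functions.*

**Proof:** If $\omega_{k-1}$ is not probed, the projection of each pair onto $\mathcal S\times\mathcal S$ satisfies cut $k$. Imposing this cut therefore does not change the projection. The projection determines both the value and the gradient of the squared distance. □

### 4.3. Deterministic methods

Give each state one label, namely its first $\log_2r$ digits. Then $\nu=1$, $|\mathcal J|=r$ and $|I|=2br^2$. With so few labels, (13) does not hold on all of $X$. We enforce it by one more constraint on the vector $t=(t_i)_{i\in I}$:

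$$
g_\star(x)=\frac1{2rb}\Big(\|t\|^2+(\kappa-1)\operatorname{dist}^2(t,K)\Big)-\frac12\le0 . \tag{15}
$$

Here $K$ is a polytope that contains $0$ and the vector $t^*$ of the hidden path. This function satisfies (3), with $D_\star$ equal to $1/(rb)$ times the identity on $t$. The point $x^*$ remains feasible, because $\|t^*\|^2=rb$.

**Lemma 4.4.** *Let $r\le\sqrt\kappa$. For every deterministic method, the sequence $\omega$ and the set $K$ can be chosen so that the method does not return a $\delta$-solution within $T-1$ evaluations.*

**Proof:** We may assume that the method makes exactly $T-1$ evaluations. We call its output its $T$-th point.

Once $a_1,\dots,a_s$ are fixed, let $\mathcal P_s$ be the polytope of the vectors $t$ of all unit flows that pass entirely through $a_1,\dots,a_s$. These polytopes decrease with $s$. For $p\in\mathcal P_1$ put

$$
p[s,j]=p_{(s,j,1,0)}+p_{(s,j,1,1)} .
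$$

This is the flow through the states with label $j$ in layer $s$, so $\sum_jp[s,j]=1$.

*The adversary.* Suppose that the method presents its $\tau$-th point, where $(s-1)(L+1)<\tau\le s(L+1)$. The states $a_1,\dots,a_s$ are already fixed. The adversary acts as follows.

1. It projects the $t$-part of the point onto $K_\tau=\operatorname{conv}(\{0,p_1,\dots,p_{\tau-1}\}\cup\mathcal P_s)$. The projection is a convex combination of $0,p_1,\dots,p_{\tau-1}$ and one point of $\mathcal P_s$. It calls that point $p_\tau$.
2. It chooses a state $\omega_\tau$ that none of the first $\tau$ points probes. If $\tau=s(L+1)<T$, then $\omega_\tau=a_{s+1}$, and this state is taken with a label $j_{s+1}$ specified below. If $\tau=T$ and the output lies in $X$, the state is taken so that the output has $\xi_r(a_r,\omega_T)\le\delta$.
3. It answers with the $\tau$-truncated functions, and with $K_\tau$ in place of $K$ in (15).

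The choice in step 2 is possible. At most $\kappa^8+\kappa^2$ states are excluded, while each label belongs to $N/r\ge\kappa^9$ states.

Finally, set $K=\operatorname{conv}\{0,p_1,\dots,p_T,t^*\}$. This set is contained in every $K_\tau$ and contains the $\tau$-th projection. The $\tau$-th point therefore has the same projection onto $K$ as onto $K_\tau$. Together with Lemma 4.3, this shows that all answers are those of the final problem.

*The labels.* We use an exponential potential, as in [16]. For a vector $p_\tau$ created in stage $s$, let $Z_\tau$ be the sum of $p_\tau[s',j_{s'}]$ over those $s'>s$ for which $j_{s'}$ has been chosen. Consider $\sum_\tau2^{Z_\tau}$, taken over the vectors created so far.

Each new vector adds 1 to this sum. Since $2^\rho\le1+\rho$ on $[0,1]$, a uniformly random new label multiplies the sum by at most $1+1/r$ in expectation. The adversary takes a label that does no worse. At the end the sum is at most $eT$, so $Z_\tau\le\log_2(e\kappa)$ for all $\tau$.

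*The estimate.* Let $\Sigma(t)=\sum_{i\text{ closed}}t_i$. A vector $p_\tau$ created in stage $s$ vanishes on the closed indices of earlier stages. The closed indices of stage $s$ contribute at most $b$ to $\Sigma(p_\tau)$, and those of later stages at most $bZ_\tau$. Hence

$$
\Sigma(p_\tau)\le b\,(1+\log_2(e\kappa))\le b^2/2 .
$$

Since $\Sigma(0)=\Sigma(t^*)=0$, we have $\Sigma\le b^2/2$ on all of $K$.

Suppose that the output is a $\delta$-solution. Then (15) gives $\operatorname{dist}^2(t,K)\le4rb/\kappa$. The linear form $\Sigma$ has norm $\sqrt{rb}$, so

$$
\Sigma(t)\le b^2/2+2rb/\sqrt\kappa\le b^2 .
$$

Thus (13) holds, and Lemma 4.2 gives $\lambda<1/2$. This contradicts $\lambda\ge1-\delta$. □

**Proof of Theorem 4.1:** We first show that $m\le\kappa$ constraints with a common large parameter $\kappa$ force at least

$$
c\,m^{1/4}\sqrt\kappa\,/\,b^{7/4} \tag{16}
$$

evaluations. Unused constraints are taken to be the constant $-1$.

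If $m\ge3b$, let $r$ be the largest power of two with $3br^2\le m$. Then $r\le\sqrt\kappa$, and the construction uses $2br^2+1\le m$ constraints. Lemma 4.4 forces $T\ge\frac1{100}\sqrt{r\kappa/b^3}$ evaluations. Since $r\ge\frac12\sqrt{m/(3b)}$, this gives (16).

If $m<3b$, take $r=1$ and keep a single open constraint of the form (12), (14), with $q=\lambda e_{a_1}$ and $t=\lambda$. Suppose that the method stops after $L-1$ evaluations. Call its output the $L$-th point, and choose each $\omega_\tau$ so that the first $\tau$ points do not probe it. By Lemma 4.3, closing the constraint would not change its value at the output. So (C) holds there, and $g(x)\le\delta$ implies $\lambda\le\delta+6L\sqrt{2/\kappa}<1/2$. Thus $L$ evaluations are needed, which again gives (16).

For unequal parameters, order them so that $\kappa_1\ge\dots\ge\kappa_m$, and let $j$ maximize $j\kappa_j^2$. Then

$$
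\sum_{i\ge1}\kappa_i^2\le(1+\ln m)\,j\kappa_j^2 .
$$

We have $j\le m\le\kappa_j$. Moreover $\kappa_j$ is large, because $\kappa_j^3\ge j\kappa_j^2\ge\kappa^2$. Apply (16) to the first $j$ constraints with the common parameter $\kappa_j$. A $\kappa^{-2}$-solution is also a $\kappa_j^{-2}$-solution, so at least $c\,\Gamma/\ln^2\kappa$ evaluations are needed.

The dimension is polynomial in $\kappa$ by (11). The linearizations of (12) and (15) at $0$ are $-t_i-\delta$ and $-1/2$. This gives strict feasibility of $0$ and the bound $B=2$. □

### 4.4. Randomized methods and quadratic constraints

The constraint (15) is not quadratic, and it depends on the method. We can do without it by using more labels, at the cost of a smaller exponent.

**Theorem 4.5.** *Let $\kappa\ge C$ and $C\ln\kappa\le m\le\kappa^2$, and let all the constraints have parameter $\kappa$. In each of the following cases there are data, of dimension at most $\kappa^C$, for which finding a $\kappa^{-2}$-solution takes at least $c\,m^{1/6}\sqrt\kappa/\ln^2\kappa$ evaluations in the worst case.*

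1. *The method is randomized and succeeds with probability at least $1/2$ on every problem.*
2. *The method is deterministic, the constraints are quadratic, and each $D_i$ is a known multiple of $\operatorname{diag}(\nabla^2g_i)$.*

**Proof:** Let $r\ge2$ be the largest power of two with $2br^3\le m$, and let $\mathbb F$ be the field with $r$ elements. Following Kautz and Singleton [9], read the digits of a state $a$ as the coefficients of a polynomial over $\mathbb F$ of degree less than $b$. Let $J(a)\subset\mathcal J=\mathbb F^2$ be its graph. Then $\nu=r$ and $|I|=2br^3$, and two distinct states share fewer than $b$ labels.

The total flow in a layer is at most 1. So for each of the $rb$ pairs $(s,d)$, the closed indices contribute at most $b$ to the sum in (13). Hence (13) holds on all of $X$. Since $rL\ge c\,m^{1/6}\sqrt\kappa/b^{5/3}$, it suffices to show that order $rL$ evaluations are needed.

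*Case 1.* Use (14) with independent uniform states $\omega_1,\dots,\omega_T$. Fix the random bits of a method that makes $T-1$ evaluations, and answer its $\tau$-th point with the $\tau$-truncated functions. That point is then independent of $\omega_\tau,\dots,\omega_T$. By Lemma 4.3, this run differs from the true run with probability at most $T^2\kappa^7/N\le1/\kappa$.

In this run the output and $a_r$ are independent of $\omega_T=a_{r+1}$. The probability that the output lies in $X$ and has $\xi_r(a_r,a_{r+1})>\delta$ is therefore at most $1/(\delta N)$. By Lemma 4.2, the success probability averaged over $\omega$ is less than $1/2$.

*Case 2.* Let $\zeta_i\in[-1,1]^{2rL}$. Divide $rL$ evaluations into $r$ consecutive groups of length $L$. Before group $s$, and for each $i$ of stage $s$, let $\Pi_i$ be the orthogonal projector onto the span of the $q_i$-parts of the earlier points. For $s=1$ it is zero. For $s>1$ we have $\sum_a\sum_i\|\Pi_ie_a\|^2\le\kappa^3$, so we can choose $a_s$ with $\|\Pi_ie_{a_s}\|\le\delta$ for all these $i$.

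Put $\chi_i=0$ for inactive $i$. For active $i$, at the $l$-th evaluation of group $s$, choose a unit vector $f_{i,l}$ orthogonal to $f_{i,1},\dots,f_{i,l-1}$ and to the $\zeta_i$-parts of all points so far, including the current one. Define

$$
\eta_0=L^{-1/2}(e_{a_s}-\Pi_ie_{a_s})^Tq_i,\qquad \eta_l=f_{i,l}^T\zeta_i,
$$

$$
\chi_i=\frac{\kappa-1}8\Big[\sum_{l=1}^L(\eta_{l-1}-\eta_l)^2+\mathbf 1_{\{i\text{ closed}\}}\,\eta_L^2\Big].
$$

This is the usual quadratic chain [14]. Its Hessian is at most $(\kappa-1)$ times the identity, because $\sum_{l=0}^L\eta_l^2\le\|q_i\|^2+\|\zeta_i\|^2$. Property (O) holds with $\zeta_i=\eta_0\sum_lf_{i,l}$. For closed $i$ we have $\chi_i\ge(\kappa-1)\eta_0^2/(8(L+1))$, and $q_i(a_s)\le\sqrt L\,\eta_0+\delta$ on $X$. This gives (C).

Before group $s$, all the $\eta_l$ vanish at the evaluated points. At the $l$-th point of the group, $\eta_l=\dots=\eta_L=0$. So no answer depends on a later choice. After seeing the output, choose $a_{r+1}$ with $\xi_r(a_r,a_{r+1})\le\delta$. By Lemma 4.2, the output is not a $\delta$-solution.

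It remains to make the diagonals constant. For each block $\rho=(q_i,\zeta_i)$, introduce a copy $\rho'$ that is fixed to zero in $X$, and add $\frac\kappa2\|\rho'\|^2-\chi_i(\rho')$ to $g_i$. The Hessian on $(\rho,\rho')$ still has its spectrum in $[1,\kappa]$. In the coordinates $(\rho\pm\rho')/\sqrt2$, all its diagonal entries equal $(\kappa+1)/2$. One evaluation of the new problem can be simulated by two evaluations of the old one, so the bound changes only by a factor of two. □

## 5. Conclusions

We have studied the total number of evaluations needed when every function in a convex program has its own preconditioner. The individual counts $\sqrt{\kappa_i}$ combine in the $\ell_4$ norm. An accelerated barrier method attains this bound, and when all $\kappa_i\ge m$ no deterministic method improves it by more than logarithmic factors. The spectral bound for one Newton system does not depend on $m$, but the cost of the whole problem does.

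Several questions remain open. The lower bound is proved at accuracy $\kappa^{-2}$ and does not contain the factor $\log(1/\epsilon)$. The bounds do not match when $m$ is much larger than $\kappa$. For randomized methods and for quadratic constraints, the exponent of $m$ lies between $1/6$ and $1/4$. Finally, we have not bounded the number of factorizations needed for the auxiliary problems (6), and we report no computational experiments.
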